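# Donsker-universality for intervals without entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an event time is only known to lie between two inspections, a natural substitute for the empirical distribution spreads each observation uniformly over its interval. García Meixide, Kosorok and Matabuena (2024) build a prediction algorithm on this idea. Their main theorem states that the associated class of functions is Donsker for every distribution of the intervals. We prove it in full from Jensen's inequality, Doob's inequality and the fourth moment of a binomial variable. The proof uses no VC theory, entropy, symmetrization or chaining, and it does not assume Donsker's classical theorem. Its single estimate has universal constants, so it also yields the limit of the resampled process and a finite-sample coverage bound.

## 1 Introduction

A disease that is absent at one clinical visit and present at the next began at an unknown moment in between. For data of this kind, conformal prediction cannot be applied directly, because the calibration scores depend on event times that nobody has seen. Each score is only known to lie in an interval.

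García Meixide, Kosorok and Matabuena (2024), henceforth GKM, address this with an algorithm called `uncervals`, which resamples the score intervals and draws a uniform point from each. Their analysis concerns the class $\mathcal G=\{g_t:0\le t\le1\}$, where $g_t(l,u)$ is the probability that a uniform point of $[l,u]$ is at most $t$. The result they single out as their main one, Theorem 2 of their paper, is that $\mathcal G$ is a universal Donsker class.

This paper gives a simpler proof. If we actually draw the uniform points, the process indexed by $\mathcal G$ becomes the conditional expectation of an ordinary empirical process. Conditioning can only reduce the moments of the oscillation, and on a short range the ordinary process is a martingale up to a factor between $1/2$ and $1$.

We make three contributions.

1. **An elementary proof:** We obtain the Donsker property for every law of the intervals. Atoms and intervals of length zero need no separate treatment.
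2. **An explicit estimate:** The proof rests on one oscillation bound, valid for every sample size and every law.
3. **Consequences for prediction:** The same bound identifies the resampling limit and controls the coverage error of `uncervals`.

### 1.1 Paper structure

Section 1.2 compares the argument with earlier ones. Section 2 fixes notation and states the results, and Section 3 discusses their scope. The proofs are in the appendices. Appendix A is the entire proof of the main theorem.

### 1.2 Related work

GKM split $g_t$ into two terms, bound a VC index by analyzing configurations of three intervals, and verify pointwise measurability. They then apply permanence results, the covering bound for VC classes and the uniform entropy central limit theorem.

The shortest route we know in the literature uses instead that $g_t$ increases with $t$. Its subgraphs are therefore nested and the VC index is two (Kosorok, 2008, Lemma 9.10). Monotonicity also supplies brackets. Central limit theorems for monotone processes that cover $\mathcal G$ appear in van der Vaart and Wellner (1996, Example 2.11.16) and Nguyen et al. (2024, Theorem 2). The VC and bracketing arguments remove the combinatorics, but they still leave tightness, which is the real difficulty, to a general theorem proved by chaining.

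| Route | What tightness rests on |
|---|---|
| GKM | Three-point shattering, permanence results, VC covering bound, symmetrization, chaining |
| Nested subgraphs | VC covering bound, symmetrization, chaining |
| Brackets | Bernstein's inequality, chaining with truncation |
| This paper | Jensen's inequality, Doob's inequality for finite sequences |

Our ingredients are known, and our contribution is to combine them into a direct proof. For discrete responses, $g_t$ is the nonrandomized probability integral transform of Handcock and Morris (1999) and Czado, Gneiting and Held (2009). The closest earlier work is Kheifets and Velasco (2017). They note that this transform is the average of the randomized one over the added noise, which is identity (3) below. They also compare the two covariances and prove weak convergence for discrete response models. Here that identity is used to control oscillations under an arbitrary law. This use of Jensen's inequality is akin to the stability of Donsker classes under convex hulls (van der Vaart and Wellner, 1996, Section 2.10).

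The martingale we use is the classical one attached to an empirical distribution function (Shorack and Wellner, 1986, Section 3.6). Adding up a maximal inequality over the cells of a partition is a standard way to prove tightness (Billingsley, 1968; Pollard, 1984, Chapter V). For uncensored uniform data, Marckert (2008) gives a different simple proof, which starts from the invariance principle for random walks.

## 2 Limit theory for interval data

### 2.1 Setup and notation

Let $P$ be any Borel probability measure on $\Delta=\{(l,u):0\le l\le u\le1\}$, and let $(\Lambda_i,\Upsilon_i)$, $i\ge1$, be i.i.d. with law $P$. For $t\in[0,1]$ and $(l,u)\in\Delta$, define

$$
g_t(l,u)=\begin{cases}0,& t<l,\\ (t-l)/(u-l),& l\le t<u,\\ 1,& u\le t,\end{cases}
$$

and set $g_t=0$ outside $\Delta$. In particular, $g_t(w,w)=1\{w\le t\}$. Write

$$
\mathbb I_n(t)=\frac1n\sum_{i=1}^n g_t(\Lambda_i,\Upsilon_i),\qquad G(t)=Pg_t,\qquad \mathbb H_n=\sqrt n\,(\mathbb I_n-G).
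$$

Following GKM, we call $\mathbb I_n$ the *interval distribution* and $\mathbb H_n$ the *interval process*. Both $\mathbb I_n$ and $G$ are distribution functions, so $\mathbb H_n$ has bounded right-continuous paths. Since $g_t(0,1)=t$, the map $t\mapsto g_t$ is injective, and we identify $\ell^\infty(\mathcal G)$ with $\ell^\infty[0,1]$. We write $\|\cdot\|$ for the supremum norm and

$$
\operatorname{osc}(f,J)=\sup_{s,t\in J}|f(s)-f(t)|,\qquad \operatorname{osc}(f,\emptyset)=0.
$$

Besides Jensen's inequality and the finite-dimensional central limit theorem, the main proof uses two textbook facts.

**Doob's inequality** (Doob, 1953, Chapter VII). A martingale $M_1,\dots,M_k$ satisfies $E\max_jM_j^4\le(4/3)^4EM_k^4$.

**The weak convergence criterion** (van der Vaart, 1998, Theorem 18.14). Random maps $X_n$ into $\ell^\infty[0,1]$ converge weakly to a tight limit if and only if their finite-dimensional distributions converge and, for all $\lambda,\eta>0$, some finite partition $(J_j)$ of $[0,1]$ satisfies

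$$
\limsup_{n\to\infty}\ \mathbb P^*\Big(\max_j\operatorname{osc}(X_n,J_j)\ge\lambda\Big)\le\eta .
$$

Here $\mathbb P^*$ is outer probability. The criterion is a compactness statement about arbitrary random maps and supplies no estimate. The entropy proofs also end with it or with an equivalent form.

### 2.2 Statistical theory: one oscillation bound

#### 2.2.1 Donsker-universality

**Theorem 1** (GKM, Theorem 2). *The class $\mathcal G$ has the constant envelope $1$ and is $P$-Donsker for every $P$ on $\Delta$. That is, $\mathbb H_n$ converges weakly in $\ell^\infty(\mathcal G)$ to a tight centered Gaussian process $\mathbb H_P$ with covariance $P(g_sg_t)-G(s)G(t)$.*

All the work is in the following estimate.

**Lemma 1.** *If $J\subset[0,1]$ is an interval and $\operatorname{osc}(G,J)\le\delta\le1/2$, then*

$$
E\operatorname{osc}(\mathbb H_n,J)^4\le810\,\big(3\delta^2+\delta/n\big).
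$$

About $1/\delta$ such intervals cover $[0,1]$. Their bounds add up to a quantity of order $\delta+1/n$, which is what the criterion requires.

#### 2.2.2 Bootstrapping the interval distribution

Because the constant in Lemma 1 does not depend on $P$, the lemma also applies to laws that change with $n$. Given the intervals, draw $n$ independent points from $\mathbb I_n$, and let $\mathbb I_n^*$ be their empirical distribution function.

**Corollary 1.**

*(a) For every $P$ and $n$, $\big(E\|\mathbb H_n\|^4\big)^{1/4}\le9$.*

*(b) Conditionally on almost every sequence of intervals, $\sqrt n(\mathbb I_n^*-\mathbb I_n)$ converges weakly in $\ell^\infty[0,1]$ to a tight centered Gaussian process with covariance $G(s\wedge t)-G(s)G(t)$.*

**Remark 1.** The variance in (b) exceeds that of $\mathbb H_P(t)$ by $P[g_t(1-g_t)]$. The limit is therefore not $\mathbb H_P$ in general, contrary to Corollary 3 of GKM. For example, if every interval is $[0,1]$, then $\mathbb H_n\equiv0$, while the resampled process is the uniform empirical process. The coverage result below does not need the two limits to agree.

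#### 2.2.3 Coverage and convergence rates

Let $(T_i,L_i,U_i,X_i)$, $1\le i\le N+1$, be i.i.d. copies of $(T,L,U,X)$. Here $T\in(0,\infty)$ is an unobserved event time, $0\le L\le T\le U\le\infty$, and $X$ is a covariate vector. Put $F(t,x)=\mathbb P(T\le t\mid X=x)$. We assume that censoring is noninformative.

**Assumption 1.** *Each $F(\cdot,x)$ is continuous. Given $(L,U,X)$ with $L<U$, the law of $T$ is $F(\cdot,X)$ conditioned on $(L,U]$.*

Observations $n+1,\dots,N$ form the training split $\mathcal I_1$ and produce an estimate $\hat F_1$ of $F$, with $\hat F_1(\infty,x)=1$. Fix $b\in[0,1]$ and $\alpha\in(0,1)$, and suppose that $k=\lceil(1-\alpha)(n+1)\rceil\le n$. In its randomized mode, `uncervals` draws independent indices $j_i$ uniform on $\{1,\dots,n\}$ and independent $V_i$ uniform on $[0,1]$. It sets

$$
\Phi_i^*=(1-V_i)\hat F_1(L_{j_i},X_{j_i})+V_i\hat F_1(U_{j_i},X_{j_i}),\qquad 1\le i\le n. \tag{1}
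$$

With $\hat Q$ the $k$th smallest of the numbers $|\Phi_i^*-b|$, it returns

$$
\widehat{\mathcal C}(x)=\{t\ge0:|\hat F_1(t,x)-b|\le\hat Q\}.
$$

Let $\varepsilon$ be the supremum of $|\hat F_1(t,x)-F(t,x)|$ over all $x$ and all $t$ in a fixed set that contains $T$, $L$ and $U$ almost surely.

**Corollary 2.** *Under Assumption 1, almost surely,*

$$
\Big|\mathbb P\big(T_{N+1}\in\widehat{\mathcal C}(X_{N+1})\,\big|\,\mathcal I_1,X_{N+1}\big)-(1-\alpha)\Big|\le4\varepsilon+\frac{37}{\sqrt n}.
$$

If $n\to\infty$ and $\varepsilon\to0$ in probability, bounded convergence gives asymptotic marginal and conditional validity, the conclusions of Theorems 3 and 4 of GKM. The bound is linear in the estimation error, whereas their Corollary 4 has the exponent $2/3$.

### 2.3 Technical considerations

Theorem 1 needs no assumption on the censoring or on $\hat F_1$. Coverage does require some accuracy of $\hat F_1$, and the proofs of GKM use it too. Indeed, if $(L,U)=(0,\infty)$ always, the data say nothing about $F$. GKM assume a rate $r_{N-n}$ uniformly over $t\le\tau$. This gives $\varepsilon=O_{\mathbb P}(r_{N-n})$ when $T$ and the finite endpoints lie in $[0,\tau]$. Otherwise, Corollary 2 asks for accuracy beyond $\tau$ as well.

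## 3 Discussion

When $\Lambda=\Upsilon$, Theorem 1 is the theorem of Donsker (1952) for an arbitrary distribution on $[0,1]$. Any proof must therefore establish that result or import something at least as strong. The argument below establishes it, and the extension from points to intervals costs only the first inequality in (4).

The uniform shape of the mass inside each interval plays no role. The same proof applies to an average of i.i.d. random distribution functions on $[0,1]$, by drawing one point from each. It does rely on the linear order of the index set, so it does not directly extend to multivariate interval data.

## Appendix A. Proofs of Lemma 1 and Theorem 1

If $\xi_1,\dots,\xi_n$ are i.i.d. and centered, with $|\xi_i|\le1$ and $E\xi_i^2\le v$, then expanding the fourth power gives

$$
E\Big(\frac1{\sqrt n}\sum_{i=1}^n\xi_i\Big)^4=\frac{3(n-1)(E\xi_1^2)^2+E\xi_1^4}{n}\le3v^2+\frac vn. \tag{2}
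$$

**Proof of Lemma 1.** Let $Y_i=\Lambda_i+V_i(\Upsilon_i-\Lambda_i)$, where the $V_i$ are i.i.d. uniform on $[0,1]$ and independent of the $\sigma$-field $\mathcal D$ generated by the intervals. Whether or not $\Lambda_i=\Upsilon_i$,

$$
g_t(\Lambda_i,\Upsilon_i)=\mathbb P(Y_i\le t\mid\mathcal D). \tag{3}
$$

Unconditionally, the $Y_i$ are thus i.i.d. with distribution function $G$.

Fix a finite set $S\subset J$ with least point $a$ and greatest point $c$. For $t\in S$, put $p_t=G(t)-G(a)\in[0,\delta]$ and

$$
Z_t=\frac1{\sqrt n}\sum_{i=1}^n\big(1\{a<Y_i\le t\}-p_t\big),\qquad
M_t=\frac{Z_t}{1-p_t}=\frac1{\sqrt n}\sum_{i=1}^n\Big(1-\frac{1\{Y_i\notin(a,t]\}}{1-p_t}\Big).
$$

By (3), $\mathbb H_n(t)-\mathbb H_n(a)=E[Z_t\mid\mathcal D]$.

Let $\mathcal F_s$ be generated by the indicators $1\{a<Y_i\le r\}$ with $i\le n$ and $r\le s$. On the event $\{Y_i\notin(a,s]\}$ the indicators of $Y_i$ all vanish, and those of the other points are independent of $Y_i$. Hence, for $s\le t$ in $S$,

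$$
\mathbb P\big(Y_i\notin(a,t]\mid\mathcal F_s\big)=1\{Y_i\notin(a,s]\}\,\frac{1-p_t}{1-p_s}.
$$

So $(M_t)_{t\in S}$ is a martingale. Moreover, $|Z_t|\le|M_t|\le2|Z_t|$ because $p_t\le1/2$. Conditional Jensen's inequality, Doob's inequality and (2) with $v=\delta$ now give

$$
\begin{aligned}
E\max_{t\in S}|\mathbb H_n(t)-\mathbb H_n(a)|^4
&\le E\max_{t\in S}Z_t^4\le E\max_{t\in S}M_t^4\le(4/3)^4EM_c^4\\
&\le(8/3)^4EZ_c^4\le(8/3)^4\big(3\delta^2+\delta/n\big).
\end{aligned} \tag{4}
$$

Since $\operatorname{osc}(\mathbb H_n,S)\le2\max_{t\in S}|\mathbb H_n(t)-\mathbb H_n(a)|$ and $(16/3)^4<810$, the claimed bound holds with $S$ in place of $J$.

Let $S$ increase to a countable dense subset of $J$ that includes the greatest point of $J$, if there is one. By right-continuity, $\operatorname{osc}(\mathbb H_n,S)$ increases to $\operatorname{osc}(\mathbb H_n,J)$. The latter is therefore measurable, and monotone convergence finishes the proof. ∎

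**Proof of Theorem 1.** We have $0\le g_t\le1$. This gives the envelope and, by the central limit theorem, the Gaussian finite-dimensional limits with the stated covariance.

For an integer $m\ge2$, partition $[0,1]$ into the possibly empty intervals

$$
J_j=\{t\in[0,1]:\ j\le mG(t)<j+1\},\qquad j=0,\dots,m.
$$

Apply Lemma 1 with $\delta=1/m$ for $j<m$, and with $\delta=0$ for $j=m$, since $G=1$ on $J_m$. Summing,

$$
E\max_j\operatorname{osc}(\mathbb H_n,J_j)^4\le810\Big(\frac3m+\frac1n\Big). \tag{5}
$$

By Markov's inequality, the upper limit in the weak convergence criterion is at most $2430/(m\lambda^4)$. This is below $\eta$ for large $m$. ∎

## Appendix B. Proof of Corollary 1

(a) Take $m=2$ and choose a point $t_j$ in each nonempty cell. There are at most three such cells, and

$$
\|\mathbb H_n\|\le\max_j\operatorname{osc}(\mathbb H_n,J_j)+\max_j|\mathbb H_n(t_j)|.
$$

The first term has fourth moment at most $2025$, by (5). The second has fourth moment at most $3$, by (2) with $v=1/4$. Minkowski's inequality gives the bound $2025^{1/4}+3^{1/4}<9$.

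(b) By (a), $\sum_nE\|\mathbb I_n-G\|^4<\infty$, so $\|\mathbb I_n-G\|\to0$ almost surely. Fix a sequence of intervals for which this holds. The resampled process has covariance $\mathbb I_n(s\wedge t)-\mathbb I_n(s)\mathbb I_n(t)$ and independent summands bounded by $n^{-1/2}$. The Lindeberg–Feller theorem gives the stated finite-dimensional limits.

The resampled process is itself an interval process, with intervals of length zero and with $\mathbb I_n$ in the role of $G$. Fix $m\ge4$ and keep the cells $J_j$ defined from $G$. For large $n$, $\operatorname{osc}(\mathbb I_n,J_j)\le2/m$ for all $j$. Lemma 1 then bounds the fourth moment of the largest oscillation by

$$
810\,(m+1)\Big(\frac{12}{m^2}+\frac2{mn}\Big).
$$

Markov's inequality and the criterion apply as before. ∎

## Appendix C. Proof of Corollary 2

Like GKM, we compare the scores with oracle scores built from $F$. We begin by rederiving their unbiasedness identity.

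If $T'$ has the continuous distribution function $F(\cdot,x)$, then $F(T',x)$ is uniform on $[0,1]$. Also, the events $\{l<T'\le u\}$ and $\{F(l,x)<F(T',x)\le F(u,x)\}$ differ by a null set. By Assumption 1, the conditional law of $F(T,X)$ given $(L,U,X)$ is therefore uniform on $[F(L,X),F(U,X)]$. When $L=U$ it is the corresponding point mass. Taking expectations,

$$
E\,g_t\big(F(L,X),F(U,X)\big)=\mathbb P\big(F(T,X)\le t\big)=t. \tag{6}
$$

Define $W_i^*$ by (1) with $F$ in place of $\hat F_1$, using the same $j_i$ and $V_i$. Let $D$ be the supremum distance between their empirical distribution function and the uniform one. It is independent of $\mathcal I_1$.

Given the data, the $W_i^*$ are i.i.d. from the interval distribution of the pairs $(F(L_i,X_i),F(U_i,X_i))$, $i\le n$. By (6), the mean of that interval distribution is the uniform distribution function. Apply Corollary 1(a) once to these pairs and once, conditionally, to the degenerate pairs $(W_i^*,W_i^*)$. This gives $ED\le18/\sqrt n$.

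Let $K(v)$ be the length of $\{w\in[0,1]:|w-b|\le v\}$, a 2-Lipschitz function of $v\in\mathbb R$. Let $K_n$ be the empirical distribution function of the numbers $|W_i^*-b|$, and let $Q$ be the $k$th smallest of them. Then $\|K_n-K\|\le2D$, and

$$
K_n(Q)\ge\frac kn\ge1-\alpha,\qquad K_n(Q-)\le\frac{k-1}n\le1-\alpha+\frac1n .
$$

As $K$ is continuous, $|K(Q)-(1-\alpha)|\le2D+1/n$.

Finally, $|\Phi_i^*-W_i^*|\le\varepsilon$ for every $i$, so $|\hat Q-Q|\le\varepsilon$. With $W=F(T_{N+1},X_{N+1})$ we obtain, up to null sets,

$$
\{|W-b|\le Q-2\varepsilon\}\subset\{T_{N+1}\in\widehat{\mathcal C}(X_{N+1})\}\subset\{|W-b|\le Q+2\varepsilon\}.
$$

Given $X_{N+1}$, the first $N$ observations and all the $j_i$ and $V_i$, the variable $W$ is uniform. The conditional coverage thus lies between $K(Q-2\varepsilon)$ and $K(Q+2\varepsilon)$, and so within $4\varepsilon+2D+1/n$ of $1-\alpha$. Averaging over the first $n$ observations and the resampling gives the bound $4\varepsilon+36/\sqrt n+1/n\le4\varepsilon+37/\sqrt n$. ∎
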